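# Structural Blindness by Symmetry: A Short Proof of Local Separation in Latent Data Assimilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors for a latent-space filter are often compared through an averaged Fisher matrix. Qu and Gentine proved that, under local hypotheses, two sensors can share this matrix and still have different Riccati covariances at the filter's own predictions. Their proof uses the constant-rank theorem to move within a level set and the implicit function theorem to differentiate the covariance. We give a short proof that uses neither. The averaged Fisher matrix is quadratic in the sensor, so opposite steps in a direction where its derivative vanishes give exactly equal values. The prediction-averaged information differs between the two steps, and the Riccati equation expresses that information as a function of the covariance. The covariances must therefore differ. The sensors are explicit, and the constant-rank, invertibility, stability, and bi-Lipschitz hypotheses of the original theorem are not needed. We also shorten the proof of the companion Pearson correlation bound and improve its constant by a factor of four.

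## 1 Introduction

A latent filter tracks a physical system in a few learned coordinates and uses a decoder to compare its forecasts with observations [7]. For a linear–Gaussian model, the information matrix of a sensor determines the steady-state covariance through a Riccati equation [1], which gives a natural basis for sensor design [4, 5]. For a nonlinear decoder, the information depends on the state. A designer may average it over fixed reference states, whereas the extended Kalman filter (EKF) evaluates it at its forecasts. Can two sensors agree under the first average and give different covariances under the second?

Qu and Gentine [8] showed that they can. Scores built from the averaged Fisher matrix necessarily tie when that matrix is the same [8, Theorem 3.2]. Their local separation theorem [8, Theorem 3.4] is the general statement that such a tie can hide a difference between Riccati solutions. To prove it, they show that a level set of the averaged Fisher matrix is a manifold, choose a curve in it, prove that the Riccati solution is differentiable, and compute its derivative along the curve.

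We compare two sensors $H_0+tK$ and $H_0-tK$ on opposite sides of a base sensor. Their Gramians have the same second-order term, so a cancellation to first order is an exact cancellation. This is the classical polarization identity, which Wang and Xu [12] use in the same way to produce signals with equal quadratic measurements. We then solve the Riccati equation for its information term, which removes the need for any regularity of its solution. These two observations prove the theorem under fewer hypotheses (Theorem 3.2).

The other principal result of [8] bounds the correlation between latent and physical errors across sensors. Section 4 obtains a stronger bound from one variance expansion. No proof below relies on a result of [8].

## 2 Setup

We follow the notation of [8]. The decoder $D:\mathbb R^k\to\mathbb R^d$ has Jacobian $J_D$. A sensor is a matrix $H\in\mathbb R^{p\times d}$ with $p\le d$ and noise covariance $R=\sigma^2I_p\succ0$. The EKF uses a latent transition matrix $M$ and a process covariance $Q_z\succ0$. We write $\mathrm{Sym}(n)$ for the real symmetric $n\times n$ matrices.

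**Definition 2.1 (Reference and prediction averages).** Let $\mu_z$ be a latent law that does not depend on $H$ and satisfies $\mathbb E_{\mu_z}\|J_D\|_F^2<\infty$. The averaged Fisher matrix is

$$\bar F(H):=\sigma^{-2}\pi_\mu(H^\top H),\qquad \pi_\mu(B):=\mathbb E_{\mu_z}\big[J_D^\top BJ_D\big]. \tag{1}$$

If the EKF forecasts for a sensor with Gramian $B=H^\top H$ have a stationary law $\nu_B$, the prediction average is

$$\pi_\nu(B):=\mathbb E_{\nu_B}\big[J_D^\top BJ_D\big].$$

The map $\pi_\mu:\mathrm{Sym}(d)\to\mathrm{Sym}(k)$ is linear. The map $\pi_\nu$ need not be, because $\nu_B$ changes with $B$. It enters the Riccati equation

$$P=\Big[(Q_z+MPM^\top)^{-1}+\sigma^{-2}\pi_\nu(B)\Big]^{-1}. \tag{2}$$

When $\pi_\nu(B)\succ0$, this equation has exactly one positive-definite solution, denoted $P^\star_\nu(B)$. This standard fact serves only to justify the notation, and Appendix B.1 recalls its proof.

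The Gramians of rank-$p$ sensors form the set $\mathcal M_p$ of positive semidefinite matrices of rank $p$, an embedded submanifold of $\mathrm{Sym}(d)$ [10]. Its tangent space $T_{B_0}\mathcal M_p$ consists of the velocities at $B_0$ of smooth curves in $\mathcal M_p$.

## 3 Local separation by symmetry

A small example shows the mechanism.

**Example 3.1 (A symmetric pair of sensors).** Let $D(z)=(z,\sin z)^\top$, let the latent states be independent and uniform on $\{\pm\pi/2\}$, and let $M=0$. The Jacobian is $(1,0)^\top$ at both reference states. Every forecast is $0$, where the Jacobian is $(1,1)^\top$. For $H(t)=(t,1)$ with $|t|<1$,

$$\bar F(H(t))=\frac{t^2}{\sigma^2},\qquad P_\nu^\star\big(H(t)^\top H(t)\big)=\Big(\frac1{Q_z}+\frac{(1+t)^2}{\sigma^2}\Big)^{-1}.$$

The first expression is even in $t$, and the second is strictly decreasing. Thus $H(t)$ and $H(-t)$ have the same averaged Fisher matrix and different covariances whenever $t\neq0$.

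Does the same construction work in general? Fix a sensor $H_0$ of rank $p$, and let $\mathcal U_0$ be a neighborhood of $B_0:=H_0^\top H_0$ in $\mathcal M_p$. Theorem 3.4 of [8] assumes that $M$ has spectral radius below one, that $D$ is bi-Lipschitz on a set containing the encoded states, and that the following conditions hold.

- **(N1)** On $\mathcal U_0$: (a) the laws $\nu_B$ exist; (b) $\pi_\nu$ is continuously differentiable; (c) $\pi_\nu\succeq c_\nu I_k$ for some $c_\nu>0$; and (d) the operator $\mathrm{Id}-\mathrm dg\big(P^\star_\nu(B)^{-1}\big)$ has a uniformly bounded inverse, where $g(J)=(Q_z+MJ^{-1}M^\top)^{-1}$.
- **(N2)** Some $\Delta\in T_{B_0}\mathcal M_p$ satisfies $\pi_\mu(\Delta)=0$ and $\pi_\nu'(\Delta)\ne0$. Here $\pi'_\nu$ is the derivative at $B_0$.
- **(N3)** The map $\pi_\mu|_{\mathcal M_p}$ has constant rank near $B_0$.

Its conclusion is that there exist rank-$p$ sensors $H_1,H_2$ with Gramians in $\mathcal U_0$ such that

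$$\bar F(H_1)=\bar F(H_2)\qquad\text{and}\qquad P^\star_\nu(H_1^\top H_1)\ne P^\star_\nu(H_2^\top H_2). \tag{3}$$

The following theorem contains that statement.

**Theorem 3.2 (Local separation under (N2)).** *Suppose that $\pi_\nu:\mathcal U_0\to\mathrm{Sym}(k)$ is differentiable at $B_0$ and satisfies (N2). Then there is $K\in\mathbb R^{p\times d}$ such that, for every sufficiently small $t\ne0$, the sensors*

$$H_1=H_0+tK,\qquad H_2=H_0-tK$$

*have rank $p$, have Gramians in $\mathcal U_0$, and satisfy $\bar F(H_1)=\bar F(H_2)$, while no positive-definite $P$ solves (2) for both Gramians. In particular, (3) holds under (N1) and (N2).*

*Proof.* We first write $\Delta$ as a variation of the sensor. Let $G=(H_0H_0^\top)^{-1}H_0$, so that $\Pi=H_0^\top G$ is the orthogonal projection onto $(\ker H_0)^\perp$. Set $K=G\Delta(I-\tfrac12\Pi)$. Then

$$H_0^\top K+K^\top H_0=\Pi\Delta+\Delta\Pi-\Pi\Delta\Pi=\Delta-(I-\Pi)\Delta(I-\Pi).$$

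The last term is zero. Indeed, $\Delta=C'(0)$ for a curve $C(s)\succeq0$ with $C(0)=B_0$. For $v\in\ker H_0$, the nonnegative function $v^\top C(s)v$ vanishes at $s=0$, so $v^\top\Delta v=0$. The symmetric matrix $(I-\Pi)\Delta(I-\Pi)$ thus has zero quadratic form. It follows that

$$B(t):=(H_0+tK)^\top(H_0+tK)=B_0+t\Delta+t^2K^\top K.$$

For small $|t|$, the matrix $H_0+tK$ has rank $p$ and $B(t)\in\mathcal U_0$. Linearity of $\pi_\mu$, the chain rule for $\pi_\nu$, and (N2) give

$$\begin{aligned}
\pi_\mu(B(t))-\pi_\mu(B(-t))&=2t\,\pi_\mu(\Delta)=0,\\
\pi_\nu(B(t))-\pi_\nu(B(-t))&=2t\,\pi'_\nu(\Delta)+o(t)\ne0
\end{aligned} \tag{4}$$

for all sufficiently small $t\neq0$. By (1), the first line says that $\bar F(H_1)=\bar F(H_2)$. Finally, (2) can be rewritten as

$$\sigma^{-2}\pi_\nu(B)=P^{-1}-(Q_z+MPM^\top)^{-1}. \tag{5}$$

A common solution $P$ at $B(t)$ and $B(-t)$ would therefore contradict the second line of (4). □

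**Relation to the original proof.** Table 1 compares the two arguments. The direction $\Delta$ is supplied by (N2) in both. Removing (N3) enlarges the scope of the theorem: at $H_0=(0,1)$, Example 3.1 violates (N3) and satisfies all the other original hypotheses (Appendix B.2).

Table 1: The steps in the two proofs of local separation.

| Step | Proof in [8] | Proof above |
|---|---|---|
| Make $\bar F$ exactly equal | Constant-rank theorem under (N3) (Proposition D.2) | $B(t)-B(-t)=2t\Delta$ |
| Obtain the sensors | Spectral factorization along a level-set curve | $H_0\pm tK$ with explicit $K$ |
| Differentiate $P_\nu^\star$ | Implicit function theorem under (N1)(d) (Lemma D.5) | Not needed |
| Separate the covariances | Linearized Riccati equation (Proposition D.6) | Rearrangement (5) |

**Exact sensor pairs.** The experiments in [8] perturb a Gramian and truncate it to rank $p$, which leaves median changes of 0.17% to 0.96% in $\bar F$ [8, Table 1]. Symmetric pairs have no such discrepancy. If $K$ solves the linear system $\pi_\mu(H_0^\top K+K^\top H_0)=0$, then $\bar F(H_0+tK)=\bar F(H_0-tK)$ for every $t$. This also holds when $\mu_z$ is an empirical distribution.

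## 4 From conversion-rate variance to correlation

Now draw a sensor from a law $\mathcal P$. Let $X$ be its latent mean-squared error, $Y$ its physical mean-squared error, and $\varepsilon_r^2$ the reconstruction error common to all sensors. The conversion rate $\alpha$ is defined by $Y=\varepsilon_r^2+\alpha X$. How much correlation between $X$ and $Y$ can a variable rate destroy?

Under the moment conditions below, Theorem 4.2 of [8] gives $\rho_{\mathrm{Pearson}}\ge0$ and $|1-\rho_{\mathrm{Pearson}}|\le a^2\varepsilon$ whenever $\operatorname{Var}\alpha\le\varepsilon\le1/a^2$. The next theorem improves both the constant and the range.

**Theorem 4.1 (Pearson bound).** *Let $Y=\varepsilon_r^2+\alpha X$ with $\varepsilon_r^2$ constant. Assume that, for finite positive constants $c_\alpha,v_X,M_{X,4},K_\xi^\star$,*

$$\bar\alpha:=\mathbb E\alpha\ge c_\alpha,\qquad \operatorname{Var}X\ge v_X,\qquad \mathbb EX^4\le M_{X,4},\qquad \mathbb E(\alpha-\bar\alpha)^4\le K^\star_\xi(\operatorname{Var}\alpha)^2.$$

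*Set $a=2(K^\star_\xi M_{X,4})^{1/4}/(c_\alpha\sqrt{v_X})$. If $\operatorname{Var}\alpha\le\varepsilon<4/a^2$, then $0<\operatorname{Var}Y<\infty$ and*

$$\rho_{\mathrm{Pearson}}(Y,X)\ \ge\ \sqrt{1-a^2\varepsilon/4}\ \ge\ 1-a^2\varepsilon/4. \tag{6}$$

*Proof.* Put $\theta=a^2\varepsilon/4\in[0,1)$ and $s=\bar\alpha\sqrt{\operatorname{Var}X}>0$. By Cauchy–Schwarz,

$$\operatorname{Var}(Y-\bar\alpha X)\le\mathbb E\big[(\alpha-\bar\alpha)^2X^2\big]\le(K^\star_\xi M_{X,4})^{1/2}\varepsilon=\theta c_\alpha^2v_X\le\theta s^2.$$

Hence $r=\sqrt{\operatorname{Var}Y}$ is finite. It is positive, since otherwise the left side would equal $s^2$. Expanding the left side as $r^2+s^2-2rs\,\rho_{\mathrm{Pearson}}$ gives

$$2rs\,\rho_{\mathrm{Pearson}}\ge r^2+(1-\theta)s^2\ge2rs\sqrt{1-\theta}.$$

Dividing by $2rs$ and using $\sqrt{1-\theta}\ge1-\theta$ proves (6). □

**Remark 4.2 (First-order sharpness).** Let $X$ and $\zeta$ be independent uniform signs, and let $\alpha=1+\sqrt\varepsilon\,\zeta$ with $\varepsilon<1$. All four constants can be taken to be one, so $a=2$. The correlation is $(1+\varepsilon)^{-1/2}$, and the first bound in (6) is $(1-\varepsilon)^{1/2}$. These agree to first order in $\varepsilon$.

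## 5 Discussion

Local separation asks for two sensors with the same averaged Fisher matrix. It does not ask that they share this matrix with the base sensor. In the symmetric pair, both averages move by $t^2\bar F(K)$, so no level set has to be followed. The covariance can also be left unanalyzed, because different information terms cannot produce the same Riccati solution.

What remains is the first-order condition (N2). In particular, the theorem places no restriction on $M$. This matters for the Navier–Stokes models in [8], whose fitted dynamics have spectral radius slightly above one and were excluded by the original stability hypothesis. Whether (N2) holds for those models is a separate question that we do not settle.

# Appendix

## A Related work and limitations

### A.1 Extended related work

**Quadratic maps and midpoints.** A quadratic map satisfies $f(x+v)-f(x-v)=2f'(x)v$, so a kernel vector of its derivative gives two points with the same image. Wang and Xu [12, equation (2.1) and Theorem 2.1] use this to characterize injectivity in generalized phase retrieval, and Bandeira et al. [2] give related criteria for standard phase retrieval. The identity also underlies the familiar short proof of S. Wang's theorem on the Jacobian problem in degree two [3, 11]. In a static estimation problem, Soltanalian [9, Appendix G] uses the sensors $(1,\pm1)/\sqrt2$ to show that equal Fisher information can coexist with different responses to a finite displacement. Our contribution is to combine the midpoint identity with (5) to prove local separation.

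**Gramians and Riccati equations.** The description of tangent vectors to $\mathcal M_p$ as $H_0^\top K+K^\top H_0$ is standard [6, 10]. The first paragraph of the proof of Theorem 3.2 rederives it to make $K$ explicit. Equation (5) is a rearrangement of the information form of the steady-state Kalman filter [1], a form that Graff et al. [5] use for sensor placement.

**Correlation under a perturbation.** The Cauchy–Schwarz estimate in Theorem 4.1 is the one in [8, equation (34)]. The rest is the classical fact that perturbing a vector by at most $\sqrt\theta$ times its length turns it through an angle of at most $\arcsin\sqrt\theta$. This replaces the determinant identity, the quantitative lower bound on $\operatorname{Var}Y$, and the separate sign argument of [8, Lemma C.1]. We know of no earlier proofs of the two theorems other than those in [8].

### A.2 Limitations

Like the original theorem, Theorem 3.2 separates Riccati matrices. It does not assert that their traces differ, or that the true filtering errors do.

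The proof in [8] yields two facts beyond the statement of its theorem. One is continuous differentiability of $P^\star_\nu$, which we do not reprove. The other is that $H_2$ can be taken to be $H_0$. For that variant, one can keep (N3) and use their level-set curve with velocity $\Delta$. Condition (N2) makes $\pi_\nu$ change along the curve, and (5) again separates the covariances without differentiating them.

## B The Riccati solution and the example

### B.1 Existence and uniqueness

The following monotonicity argument is standard, and it appears in information coordinates in the first half of [8, Lemma D.5]. It plays no part in separating the two sensors.

**Lemma B.1 (Positive-definite solution).** *Let $Q_z\succ0$ and $S\succ0$. For every $M$, the map $T(P)=[(Q_z+MPM^\top)^{-1}+S]^{-1}$ has exactly one positive-definite fixed point.*

*Proof.* On positive semidefinite matrices, $T$ is continuous and order-preserving, with $0\prec T(P)\preceq S^{-1}$. The iterates $T^n(0)$ therefore increase to a positive-definite fixed point.

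For $c>1$, we have $(Q_z+cMPM^\top)^{-1}\succeq c^{-1}(Q_z+MPM^\top)^{-1}$ and $S\succ c^{-1}S$. Hence $T(cP)\prec cT(P)$. Given positive-definite fixed points $P_1$ and $P_2$, let $c$ be the least number with $P_1\preceq cP_2$. If $c>1$, then $P_1=T(P_1)\preceq T(cP_2)\prec cP_2$, so $c$ was not least. Thus $P_1\preceq P_2$, and by symmetry $P_1=P_2$. □

Taking $S=\sigma^{-2}\pi_\nu(B)$ shows that $P^\star_\nu(B)$ is well defined under (N1)(c).

### B.2 The hypotheses in Example 3.1

Take $H_0=(0,1)$, so that $B_0=\operatorname{diag}(0,1)$. The decoder satisfies $|z-z'|\le\|D(z)-D(z')\|\le\sqrt2\,|z-z'|$, and $M=0$ has spectral radius zero. Every sensor has $\nu_B=\delta_0$, so

$$\pi_\mu(B)=B_{11},\qquad \pi_\nu(B)=B_{11}+2B_{12}+B_{22}.$$

The map $\pi_\nu$ is smooth and equals one at $B_0$, and $g$ is constant. Hence (N1) holds near $B_0$. The sensors $H(t)=(t,1)$ give

$$B(t)=\begin{pmatrix}t^2&t\\ t&1\end{pmatrix},\qquad \Delta=B'(0)=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

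Since $\pi_\mu(\Delta)=0$ and $\pi'_\nu(\Delta)=2$, condition (N2) holds.

The function $B_{11}$ attains its minimum over $\mathcal M_1$ at $B_0$, so its differential has rank zero there. At $B(t)$ with $t\ne0$, its derivative along the curve is $2t$, so the rank is one. Thus (N3) fails. Moreover, a positive semidefinite matrix with $B_{11}=0$ has $B_{12}=0$. No curve in the level set through $B_0$ therefore has velocity $\Delta$, although the symmetric pair in this direction has equal averaged Fisher matrices and different covariances.
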